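\documentclass[12pt]{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{as}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Isaacs equations with one controlled volatility]{Classical solutions to Isaacs equations with one controlled volatility and related equations concave only in singular directions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{35K55, 35J60, 35B65, 49N70, 91A15}
\keywords{Isaacs equation, classical solution, Evans--Krylov theorem, nonconvex fully nonlinear equation, robust control}

\begin{abstract}
We consider nondegenerate parabolic Isaacs equations with compact control sets, locally H\"older coefficients and data of suitable growth. We prove that they have classical solutions, in every dimension $N$, when the players control the whole drift and the volatility and correlations of one state variable. No convexity, smallness or Isaacs condition is needed. The result comes from new interior estimates for uniformly elliptic equations $F(D^2u)=0$. If $F$ is quasiconcave in one $(N-1)\times(N-1)$ block of the Hessian, then the remaining pure second derivative is bounded above, and $u$ is twice differentiable wherever this derivative does not tend to $-\infty$. If $F$ is also quasiconvex in that block, or if $F$ is quasiconcave in the direction of every singular matrix, then all viscosity solutions are of class $C^{2,\alpha}$. The last statement contains both Nirenberg's planar theorem and the Evans--Krylov theorem.
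\end{abstract}

\maketitle

\section{Introduction}

This paper is about classical solutions, that is solutions in $C^{2,1}(\R^N\times[0,T))\cap C(\R^N\times[0,T])$, of the fully nonlinear Cauchy problem
\begin{equation}\label{cauchy}
\begin{cases}
u_t+F(D_x^2u,D_xu,u,x,t)=0, &(x,t)\in\R^N\times[0,T),\\
u(x,T)=\beta(x), &x\in\R^N,
\end{cases}
\end{equation}
where $F$ need not be convex or concave in the Hessian. The example we have in mind is the Isaacs equation
\begin{multline}\label{isaacs}
u_t+\max_{\delta\in D}\min_{\eta\in\Gamma}\Bigl(\tfrac12\Tr\bigl(a(x,t,\delta,\eta)D_x^2u\bigr)+b(x,t,\delta,\eta)\cdot D_xu\\
+h(x,t,\delta,\eta)u+f(x,t,\delta,\eta)\Bigr)=0
\end{multline}
with compact control sets $D$ and $\Gamma$. A classical solution allows one to apply It\^o's formula and to read optimal feedback strategies off the equation.

Zawisza \cite{Z} proved classical solvability of \eqref{isaacs}, with only local regularity of the coefficients, when $a$ does not depend on the controls. The equation is then semilinear. In many problems of robust control, however, the controls do enter $a$. An investor determines the volatility of her wealth, and her opponent may choose the volatilities of the assets, see for instance Tevzadze et al.\ \cite{TTU}. In this situation the value is a viscosity solution (Fleming and Souganidis \cite{FS}), but it need not be smooth. Nadirashvili, Tkachev and Vl\u{a}du\c{t} \cite{NTV} found a nonclassical solution of a uniformly elliptic equation
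\begin{equation}\label{ell}
F(D^2u)=0
\end{equation}
in dimension five, and the recent preprint \cite{four} gives examples in dimension four.

Two general theorems give $C^{2,\alpha}$ regularity for \eqref{ell}. Nirenberg \cite{N} treats every $F$ when $N=2$, and Andrews \cite{A} proved the parabolic version. Evans \cite{E} and Krylov \cite{K} treat concave $F$ in every dimension, and convexity of the superlevel sets is enough \cite{A,G}. There are also several results for special nonconvex operators. Cabr\'e and Caffarelli \cite{CaCa} consider the minimum of a concave and a convex operator. Caffarelli and Yuan \cite{CY}, Collins \cite{Co} and Streets and Warren \cite{SW} pass from $C^{1,1}$ to $C^{2,\alpha}$ bounds for certain classes of smooth operators. Other works assume that the ellipticity constants are close to each other (see \cite{G}) or that the solution is small \cite{S}, or they prove partial regularity \cite{ASS,GH}.

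We show that the Evans--Krylov theorem needs concavity only in the direction of singular matrices. More precisely, if $F$ is uniformly elliptic and $\tau\mapsto F(M+\tau X)$ is quasiconcave whenever $\det X=0$, then viscosity solutions of \eqref{ell} satisfy a universal $C^{2,\alpha}$ estimate (Theorem~\ref{main}). A singular symmetric $2\times2$ matrix is semidefinite, so in the plane this hypothesis follows from ellipticity. Thus the theorems of Nirenberg and of Evans and Krylov are two cases of one statement. The same estimate holds for every uniformly elliptic operator of the form
\begin{equation}\label{row}
F(M)=\Phi\bigl(\Tr(a_0M),Me\bigr),\qquad a_0>0,\quad |e|=1,
\end{equation}
with no further condition on the function $\Phi$ of $N+1$ variables. As far as we know, neither class is covered by the works above when $N\geq3$.

The class \eqref{row} is the one which matters for games. It yields a classical solution of \eqref{isaacs} whenever, at each $(x,t)$, the quadratic forms $a(x,t,\delta,\eta)$ are positive definite and proportional to each other on some hyperplane (Theorem~\ref{game}). The coefficients have to be locally H\"older continuous, and the growth conditions are those of \cite{Z}. This covers nondegenerate models with one wealth variable and any number of factors, in which both players act on the volatility of the wealth, on its correlations with the factors and on all drifts. Degenerate models are not covered.

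Both estimates are derived from a result on operators which are quasiconcave in a single $(N-1)\times(N-1)$ block and arbitrary in the remaining row (Theorem~\ref{block}). It says that a solution can fail to be twice differentiable only where one specific pure second derivative tends to $-\infty$. We do not decide whether such points can occur under this weaker hypothesis alone.

The role of singular matrices is easy to see for smooth $F$ and $u$. Concavity is used in the equation for $u_{ee}$ only in the direction $X=D^2u_e$, and at a maximum of $u_{ee}$ we have $Xe=Du_{ee}=0$. The difficulty is to obtain estimates which do not involve second derivatives of $F$. For this purpose we regard the second divided difference of $u$ as a function of three collinear points, and we show that it satisfies an elliptic inequality with no zero order term. Functions of three points go back to Korevaar's concavity maximum principle \cite{Ko}, see also Alvarez et al.\ \cite{ALL} and the coupling argument of Hobson \cite{H}. Our operator has the repulsive drift of Dyson's Brownian motion \cite{D}, which suggests powers of the Vandermonde determinant as barriers. The idea of reaching a small perturbation regime by means of one subsolution appears in \cite{CY}. For smooth solutions in the case \eqref{row} one could also differentiate in the direction $e$ and obtain an equation in divergence form, as is done in the plane. The passage to parabolic equations with variable coefficients follows Andrews \cite{A}, Caffarelli \cite{C} and Wang \cite{W}.

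Section 2 begins with the elliptic estimates and then solves \eqref{cauchy} under local conditions. Section 3 is devoted to the Isaacs equation and the associated game.

\section{General results}

We work with $N\geq2$. For $N=1$ Theorem~\ref{main} is trivial, and the existence results hold with the same proofs. Let $\Sy^N$ be the space of symmetric matrices with the Euclidean norm. For a unit vector $e$ put
\[
\Sy_e:=\{X\in\Sy^N:\ Xe=0\}.
\]
By a solution we mean a continuous viscosity solution. We first study \eqref{ell} under the following conditions.

\begin{as}\label{as1}\text{ }
\begin{itemize}
\item[{\bf A1)}] There are $0<\lambda\leq\Lambda$ such that for all $M\in\Sy^N$ and $X\geq0$
\[
\lambda\Tr X\leq F(M+X)-F(M)\leq\Lambda\Tr X.
\]
\item[{\bf A2)}] There is a unit vector $e$ such that for all $M\in\Sy^N$ and $X\in\Sy_e$ the function $\tau\mapsto F(M+\tau X)$ is quasiconcave, that is, its superlevel sets are intervals.
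\end{itemize}
\end{as}

A constant is universal if it depends only on $N,\lambda,\Lambda$. The letter $C$ denotes such constants unless stated otherwise. We put $\kappa:=\lambda/\Lambda$. Condition A1 means that
\[
\mathcal M^-(X)\leq F(M+X)-F(M)\leq\mathcal M^+(X),\qquad M,X\in\Sy^N,
\]
where $\mathcal M^-(X)$ and $\mathcal M^+(X)$ are the minimum and the maximum of $\Tr(AX)$ over $\lambda I\leq A\leq\Lambda I$. Assumption~\ref{as1} is preserved under locally uniform limits and under the substitutions $F\mapsto c^{-1}F(M_0+c\,\cdot)+c'$ with $c>0$. Hence we may rescale solutions and subtract quadratic polynomials from them. When $e$ is fixed we take $e=e_1$, write $x=(s,y)\in\R\times\R^{N-1}$, and denote by $M'$ the lower right $(N-1)\times(N-1)$ block of $M$.

We use three known facts about operators satisfying A1.
\begin{itemize}
\item[(R1)] If $F(0)=0$ and $u$ solves \eqref{ell} in $B_1$ with $|u|\leq1$, then $u$ is bounded in $C^{1,\gamma}(B_r)$ for each $r<1$. The exponent $\gamma>0$ is universal, and the bound depends only on $r,N,\lambda,\Lambda$ \cite[Corollary 5.7]{CC}.
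\item[(R2)] A solution of \eqref{ell} is a locally uniform limit of semiconvex functions $u^\sharp$ and of semiconcave functions $u^\flat$, its sup- and inf-convolutions. They have second order Taylor expansions almost everywhere, with $F(D^2u^\sharp)\geq0\geq F(D^2u^\flat)$. A locally semiconvex function $w$ which satisfies a continuous degenerate elliptic inequality $H(D^2w,Dw,z)\geq0$ almost everywhere is a viscosity subsolution, by Jensen's lemma. See \cite[Section 5.1]{CC} and \cite[Appendix]{CIL}.
\item[(R3)] Let $G(R,y)$ satisfy A1 and be concave in $R$. Let $|G(0,0)|\leq K$ and $|G(R,y)-G(R,\bar y)|\leq K|y-\bar y|^\gamma$. If $w$ solves $G(D^2w,y)=0$ in $B_1$ and $|w|\leq K$, then there is a quadratic polynomial $p$ with $G(D^2p,0)=0$ and $|w-p|\leq C|y|^{2+\alpha}$. Here $\alpha\in(0,\gamma]$ and $C$ depend only on $K$, $\gamma$, the dimension and the ellipticity constants \cite[Theorems 6.6 and 8.1]{CC}.
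\end{itemize}

The first lemma says that A2 allows us to linearize several differences with one and the same lower right block. Let $\mathcal A:=\{A\in\Sy^N:\ \kappa I\leq A\leq\kappa^{-1}I\}$.

\begin{lem}\label{sep}
Under Assumption~\ref{as1}, for every $M_0\in\Sy^N$ there is $a_*\in\Sy^{N-1}$ with the following property. If $F(M)\geq F(M_0)$, then $\Tr(A(M-M_0))\geq0$ for some $A\in\mathcal A$ with $A'=a_*$.
\end{lem}

\begin{proof}
The set $\mathcal K:=\{R\in\Sy^{N-1}:\ F(M_0+\diag(0,R))\geq F(M_0)\}$ is convex by A2. It contains all $R\geq0$ and no negative multiple of $I$. Hence there is $a_*\geq0$ with $\Tr a_*=N-1$ such that $\Tr(a_*R)\geq0$ on $\mathcal K$.

Consider the open convex cone $\mathcal C:=\{X:\ \mathcal M^-(X)>0\}$ and the subspace $\mathcal Z:=\{\diag(0,R):\ \Tr(a_*R)=0\}$. The sets $M-M_0+\mathcal C$ and $\mathcal Z$ are disjoint. Indeed, if $M-M_0+X=\diag(0,R)$ with $X\in\mathcal C$, then
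\[
F(M_0+\diag(0,R))=F(M+X)>F(M_0).
\]
So $R$ is an interior point of $\mathcal K$, and $\Tr(a_*R)>0$.

By the Hahn--Banach theorem there is $A\in\Sy^N$ such that $\Tr(A\,\cdot)$ vanishes on $\mathcal Z$ and is positive on $M-M_0+\mathcal C$. Since $\mathcal C$ is a cone, we get $\Tr(A(M-M_0))\geq0$, and $\Tr(AX)\geq0$ whenever $\mathcal M^-(X)\geq0$. By the bipolar theorem $A$ is a positive multiple of a matrix between $\lambda I$ and $\Lambda I$. Because $A$ annihilates $\mathcal Z$, the block $A'$ is a multiple of $a_*$, and we normalize $A$ so that $A'=a_*$. The mean eigenvalue of $a_*$ is $1$, so $1$ lies between the extreme eigenvalues of $A$. Their ratio is at least $\kappa$, and thus $A\in\mathcal A$.
\end{proof}

A \emph{triple} consists of three points $(s_i,y)$ with $s_1<s_2<s_3$. We identify it with $z=(s_1,s_2,s_3,y)\in\R^{N+2}$ and call $d:=\min(s_2-s_1,s_3-s_2)$ its gap. Define
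\[
S(z):=2\sum_{i=1}^3w_i\,u(s_i,y),\qquad w_i:=\prod_{j\neq i}\frac1{s_i-s_j}.
\]
This is twice the second divided difference of $u$. We have $w_1,w_3>0>w_2$ and
\begin{equation}\label{w}
\sum_iw_i=\sum_iw_is_i=0,\qquad\sum_iw_is_i^2=1.
\end{equation}
In particular $S=u_{ee}$ if $u$ is a quadratic polynomial. Let $m(x,r)$ be the supremum of $S$ over all triples in $\bar B_r(x)$. It is the least constant which bounds the distribution $u_{ee}$ from above in $B_r(x)$.

\begin{prop}\label{three}
There are universal $d_0\in(0,\frac14)$ and $C$ such that the following holds. Let Assumption~\ref{as1} hold and let $u$ solve \eqref{ell} in an open set $U$.
\begin{itemize}
\item[(i)] If $B_r(x)\subset U$ and $q$ is a quadratic polynomial with $F(D^2q)=0$, then
\[
m(x,r/2)\leq q_{ee}+Cr^{-2}\sup_{B_r(x)}|u-q|.
\]
\item[(ii)] If $\bar B_r(x)\subset U$, then
\[
m(x,r/2)\leq\tfrac34m(x,r)+\tfrac14\tilde m(x,r),
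\]
where $\tilde m(x,r)$ is the maximum of $S$ over the triples in $\bar B_r(x)$ with gap at least $d_0r$.
\item[(iii)] If $S$ attains its supremum over the triples in an open ball $B\subset U$, then it is constant on these triples.
\end{itemize}
\end{prop}

\begin{proof}
{\bf Step 1. The operator.} Let $A\in\mathcal A$, let $(A_{11},c)$ be its first column, and let $\nu_1,\dots,\nu_{N-1}$ be the columns of $(A')^{1/2}$. Put $\zeta:=(A')^{-1/2}c$ and $\sigma:=A_{11}-|\zeta|^2=1/(A^{-1})_{11}$. Then $\kappa\leq\sigma\leq\kappa^{-1}$, $|\zeta|^2\leq\kappa^{-1}$, and
\begin{equation}\label{dec}
A=\sigma\,e_1\otimes e_1+\sum_{k=1}^{N-1}(\zeta_k,\nu_k)\otimes(\zeta_k,\nu_k).
\end{equation}

Fix a triple $z$ and a pair $A_1,A_3\in\mathcal A$ with $A_1'=A_3'$. Set
\[
A_2:=\frac{w_1A_1+w_3A_3}{w_1+w_3}\in\mathcal A,\qquad\text{so that}\qquad\sum_iw_iA_i=0.
\]
The three matrices share the vectors $\nu_k$. Let $\sigma_i\in\R$ and $\zeta_i\in\R^{N-1}$ be their remaining parameters in \eqref{dec}. Since $\sum_iw_i\zeta_i=0$, the vectors $\zeta_i$ depend affinely on $s_i$, with slope
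\[
\omega:=\frac{\zeta_3-\zeta_1}{s_3-s_1}.
\]
By \eqref{w} we have $\sum_iw_i|\zeta_i|^2=|\omega|^2$. The upper left entry of $\sum_iw_iA_i=0$ therefore reads
\begin{equation}\label{cancel}
|\omega|^2+\sum_iw_i\sigma_i=0.
\end{equation}
With $Z_k:=(\zeta_{1k},\zeta_{2k},\zeta_{3k},\nu_k)\in\R^{N+2}$ and $\ell_i:=\sum_{j\neq i}(s_i-s_j)^{-1}$ we define
\[
L\varphi(z):=\sum_{k=1}^{N-1}\bigl(D^2\varphi\,Z_k\cdot Z_k+4\omega_k\,D\varphi\cdot Z_k\bigr)+\sum_{i=1}^3\sigma_i\bigl(\varphi_{s_is_i}+2\ell_i\varphi_{s_i}\bigr).
\]
The matrix of the second order coefficients is nonnegative and universally bounded, and its determinant is $\sigma_1\sigma_2\sigma_3\det A_1'\geq\kappa^{N+2}$. So $L$ is uniformly elliptic. Its first order coefficients are bounded by $C/d$. All coefficients are continuous in $(z,A_1,A_3)$, and the pairs $(A_1,A_3)$ form a compact set.

{\bf Step 2. The inequality for $S$.} We claim that in the viscosity sense
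\begin{equation}\label{sub}
\max_{(A_1,A_3)}LS\geq0.
\end{equation}
First let $\hat S=2\sum_iw_iu_i(s_i,y)$, where each $u_i$ has a second order expansion at $(s_i,y)$ with Hessian $M_i$. Along the line $z+\tau Z_k$ all the differences $s_i-s_j$ are multiplied by $1+\omega_k\tau$. Hence
\[
(1+\omega_k\tau)^2\hat S(z+\tau Z_k)=2\sum_iw_i(z)\,u_i\bigl((s_i,y)+\tau(\zeta_{ik},\nu_k)\bigr).
\]
Comparing the terms of order $\tau^2$ we get
\begin{equation}\label{id1}
D^2\hat S\,Z_k\cdot Z_k+4\omega_kD\hat S\cdot Z_k+2\omega_k^2\hat S=2\sum_iw_i\,M_i(\zeta_{ik},\nu_k)\cdot(\zeta_{ik},\nu_k).
\end{equation}
Next, the function $w_i^{-1}\hat S-2u_i(s_i,y)$ is affine in $s_i$. Differentiating it twice in $s_i$ gives
\begin{equation}\label{id2}
\hat S_{s_is_i}+2\ell_i\hat S_{s_i}+2w_i\hat S=2w_i(M_i)_{11}.
\end{equation}
We add the identities \eqref{id1} and $\sigma_i$ times the identities \eqref{id2}. The zero order terms cancel by \eqref{cancel}, and \eqref{dec} yields
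\begin{equation}\label{id3}
\begin{aligned}
L\hat S&=2\sum_iw_i\Tr(A_iM_i)\\
&=2w_1\Tr\bigl(A_1(M_1-M_2)\bigr)+2w_3\Tr\bigl(A_3(M_3-M_2)\bigr).
\end{aligned}
\end{equation}

Now take $u_1=u_3=u^\sharp$ and $u_2=u^\flat$ from (R2). In view of the signs of the $w_i$, the function $\hat S$ is locally semiconvex. For almost every $z$ the three expansions exist and $F(M_1),F(M_3)\geq0\geq F(M_2)$. Lemma~\ref{sep} with $M_0=M_2$ provides a pair $(A_1,A_3)$ for which \eqref{id3} is nonnegative. By (R2), $\hat S$ is a viscosity subsolution of \eqref{sub}, and by stability so is $S$.

In particular, $S$ is locally a subsolution of a Pucci equation with a bounded gradient coefficient. The triples in an open ball form a convex open set. So (iii) is the strong maximum principle \cite{BD}.

{\bf Step 3. Barriers.} Let $V:=(s_2-s_1)(s_3-s_2)(s_3-s_1)$. We have
\[
V(z+\tau Z_k)=(1+\omega_k\tau)^3V(z),\qquad V_{s_i}=\ell_iV,\qquad V_{s_is_i}=2w_iV.
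\]
For $p\in\R$ these formulas and \eqref{cancel} give
\begin{align*}
LV^p&=pV^p\Bigl[9(p+1)|\omega|^2+\sum_i\sigma_i\bigl((p+1)\ell_i^2+2w_i\bigr)\Bigr]\\
&=pV^p\Bigl[(9p+7)|\omega|^2+(p+1)\sum_i\sigma_i\ell_i^2\Bigr].
\end{align*}
Since $V\geq d^3$ and $\max(|\ell_1|,|\ell_3|)\geq1/d$, it follows that
\begin{equation}\label{bar}
LV^{-1/2}\leq0,\qquad LV^{1/4}\geq\tfrac\kappa4\,d^{-5/4}.
\end{equation}
For triples in $\bar B_1$ put
\[
\Psi:=|(s_1,y)|^2+|(s_3,y)|^2-\tfrac18V^{1/4}.
\]
Here $V\leq2$ and $d\leq1$. So $\Psi\geq-\frac14$ everywhere, $\Psi\geq\frac34$ if the triple meets $\partial B_1$, and $\Psi\leq\frac12$ if it lies in $\bar B_{1/2}$. By \eqref{bar} there is a universal $d_0\in(0,\frac14)$ such that for every pair $(A_1,A_3)$
\begin{equation}\label{psi}
L\Psi\leq Cd^{-1}-\tfrac\kappa{32}\,d^{-5/4}<0\qquad\text{if }d<d_0.
\end{equation}

{\bf Step 4. Proof of (ii).} For $\eps>0$ let $S_\eps:=S-\eps V^{-1/2}$, and define $m_\eps$ and $\tilde m_\eps$ with $S_\eps$ in place of $S$. Suppose first that $\bar B_1\subset U$. By (R1), $u$ has a finite Lipschitz constant $K$ in $\bar B_1$, and
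\begin{equation}\label{lip}
|S|\leq\frac{4K}{s_3-s_1}\leq4KV^{-1/3}.
\end{equation}
Thus $S_\eps\to-\infty$ as $V\to0$. Hence $m_\eps(0,1)$ is finite, and for $\theta>0$ the function $S_\eps-\theta\Psi$ attains its maximum over the triples in $\bar B_1$. By \eqref{sub}, \eqref{bar} and \eqref{psi}, a maximizing triple meets $\partial B_1$ or has gap at least $d_0$. Therefore
\[
m_\eps(0,\tfrac12)-\tfrac12\theta\leq\max\bigl\{m_\eps(0,1)-\tfrac34\theta,\ \tilde m_\eps(0,1)+\tfrac14\theta\bigr\}.
\]
We let $\theta$ decrease to $m_\eps(0,1)-\tilde m_\eps(0,1)$. A dilation only changes the value of $\eps$, so for all $\bar B_r(x)\subset U$ and $\eps>0$ we obtain
\begin{equation}\label{iieps}
m_\eps(x,r/2)\leq\tfrac34m_\eps(x,r)+\tfrac14\tilde m_\eps(x,r).
\end{equation}
Letting $\eps\to0$ proves (ii).

{\bf Step 5. Proof of (i).} We may assume that $B_r(x)=B_1$, $q=0$ and $|u|\leq1$. Put $\phi(r):=\max(m_\eps(0,r),0)$, which is bounded on $[\frac12,\frac34]$. Let $\frac12\leq r<R\leq\frac34$ and take a triple in $\bar B_r$. If $s_3-s_1\leq(R-r)/2$, we apply \eqref{iieps} in the ball of radius $R-r$ around its middle point. In this ball $\tilde m_\eps\leq C(R-r)^{-2}$. If $s_3-s_1>(R-r)/2$, we use \eqref{lip} and (R1). In both cases we arrive at
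\[
\phi(r)\leq\tfrac34\phi(R)+C(R-r)^{-2}.
\]
We iterate this along $r_j=\frac34-\frac14(\frac9{10})^j$. Since $\frac34<(\frac9{10})^2$, we get $\phi(\frac12)\leq C$. It remains to let $\eps\to0$.
\end{proof}

We measure the distance of $u$ from quadratic solutions by
\[
E(x,r):=r^{-2}\min\Bigl\{\sup_{B_r(x)}|u-q|:\ \deg q\leq2,\ F(D^2q)=0\Bigr\}.
\]
The next proposition shows that $E$ can fail to decay only at the price of a decrease of $m$.

\begin{prop}\label{decay}
There are universal $\rho\in(0,\frac18)$ and $C$ such that, under Assumption~\ref{as1}, every bounded solution of \eqref{ell} in $B_r(x)$ satisfies
\[
E(x,\rho r)\leq\tfrac12E(x,r)+C\bigl[m(x,r/2)-m(x,\rho r/2)\bigr].
\]
\end{prop}

\begin{proof}
The case $E(x,r)=0$ is trivial. Otherwise we normalize so that
\begin{equation}\label{norm}
B_r(x)=B_1,\qquad F(0)=0,\qquad|u|\leq1,
\end{equation}
and $E(0,1)=1$.

{\bf Step 1.} Suppose that $u$ satisfies \eqref{norm} and that $S$ equals a constant $m_*$ on the triples in $B_{1/2}$. Then $|m_*|\leq C$ and
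\[
u(s,y)=\tfrac12m_*s^2+s\,g_1(y)+g_0(y)\qquad\text{in }B_{1/2}.
\]
For $|y|\leq\frac14$ we have $g_1(y)=2\bigl(u(\frac14,y)-u(-\frac14,y)\bigr)$. So $g_1$ is universally bounded in $C^{1,\gamma}$ there, by (R1). Let $P(y)$ be the symmetric matrix with first column $(m_*,Dg_1(y))$ and $P(y)'=0$. If a smooth $\varphi$ touches $g_0$ from above at $y_0$, then for $\eps>0$ the function
\[
\varphi(y)+\tfrac12m_*s^2+s\bigl(g_1(y_0)+Dg_1(y_0)\cdot(y-y_0)\bigr)+\eps\bigl(s^2+|y-y_0|^2\bigr)
\]
touches $u$ from above at $(0,y_0)$. A similar statement holds from below. Consequently $g_0$ solves
\[
F\bigl(P(y)+\diag(0,D^2g_0)\bigr)=0,\qquad|y|<\tfrac14.
\]

Let $G(R,y)$ be the unique number $\tau$ with $F(P(y)+\diag(0,R-\tau I))=0$. Then $g_0$ solves $G(D^2g_0,y)=0$. The hypograph of $G(\cdot,y)$ is convex by A2, so $G$ is concave in $R$. By A1 it is uniformly elliptic with universal constants, $|G(0,0)|\leq C$, and $|G(R,y)-G(R,\bar y)|\leq C|y-\bar y|^\gamma$. Let $p$ be the polynomial given by (R3) for $g_0$, and put
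\[
q:=p(y)+\tfrac12m_*s^2+s\bigl(g_1(0)+Dg_1(0)\cdot y\bigr).
\]
Then $F(D^2q)=0$ and $|u-q|\leq C|x|^{2+\alpha}$ in $B_{1/4}$, with a universal $\alpha>0$. We fix a universal $\rho<\frac18$ such that $E(0,\rho)\leq\frac14$ for all $u$ considered in this step.

{\bf Step 2.} We claim that there is a universal $c>0$ such that \eqref{norm} and $m(0,\frac12)-m(0,\frac18)\leq c$ imply $E(0,\rho)\leq\frac12$.

If not, there are $F_n$ and $u_n$ as in \eqref{norm} with $m_n(0,\frac12)-m_n(0,\frac18)\to0$ and $E_n(0,\rho)>\frac12$. The numbers $m_n(0,\frac12)$ are bounded above by Proposition~\ref{three}(i). They are bounded below, as one sees by looking at a fixed triple. Along a subsequence they converge to some $m_*$, while $F_n\to F$ and $u_n\to u$ locally uniformly. The limit $u$ solves \eqref{ell}, and its function $S$ is at most $m_*$ on the triples in $B_{1/2}$. By Proposition~\ref{three}(ii),
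\[
\tilde m_n(0,\tfrac14)\geq4m_n(0,\tfrac18)-3m_n(0,\tfrac14)\longrightarrow m_*.
\]
The triples in $\bar B_{1/4}$ with gap at least $d_0/4$ form a compact set, on which the divided differences converge uniformly. So $S=m_*$ at one of them. By Proposition~\ref{three}(iii), $S=m_*$ on all triples in $B_{1/2}$.

Let $q$ be the polynomial of Step 1 for $u$. By A1 there are $\eps_n\to0$ with $F_n(D^2q+2\eps_nI)=0$. Using $q+\eps_n|x|^2$ we get $\limsup E_n(0,\rho)\leq\frac14$, a contradiction.

Finally, if $m(0,\frac12)-m(0,\frac18)>c$, then
\[
E(0,\rho)\leq\rho^{-2}\leq\rho^{-2}c^{-1}\bigl[m(0,\tfrac12)-m(0,\rho/2)\bigr].\qedhere
\]
\end{proof}

Let $m(x):=\lim_{r\to0}m(x,r)\in[-\infty,\infty)$. The equality $m(x)=-\infty$ is the precise meaning of the phrase ``$u_{ee}$ tends to $-\infty$ at $x$''. For a bounded solution in $B_1$ we write $\|u\|_*:=\sup_{B_1}|u|+|F(0)|$.

\begin{thm}\label{block}
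Let Assumption~\ref{as1} hold and let $u$ be a bounded solution of \eqref{ell} in $B_1$.
\begin{itemize}
\item[(a)] We have $u_{ee}\leq C\|u\|_*$ in $B_{1/2}$ in the sense of distributions.
\item[(b)] The function $u$ has a second order Taylor expansion at $x$ if and only if $m(x)>-\infty$.
\item[(c)] If $u_{ee}\geq-K$ in $B_1$ for some $K\geq0$, then $\|u\|_{C^{1,1}(B_{1/2})}\leq C(\|u\|_*+K)$.
\item[(d)] If, in addition to the hypothesis of (c), $F$ has a uniformly continuous derivative, then $u\in C^{2,\alpha}(B_{1/2})$ for every $\alpha\in(0,1)$. The norm is bounded in terms of $N,\lambda,\Lambda,\alpha$, $\|u\|_*+K$ and the modulus of continuity of $DF$.
\end{itemize}
\end{thm}

\begin{proof}
There is $\tau$ with $F(\tau I)=0$ and $|\tau|\leq C|F(0)|$. Proposition~\ref{three}(i) with $q=\tau|x|^2/2$ gives (a). The same polynomial gives
\begin{equation}\label{start}
E(x,\tfrac12)\leq C\|u\|_*,\qquad m(x,\tfrac14)\leq C\|u\|_*,\qquad x\in B_{1/2}.
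\end{equation}

Let $B_r(x)\subset B_1$. Put $r_k:=\rho^kr$, $E_k:=E(x,r_k)$ and $T_j:=\sum_{k\geq j}E_k$. When we sum the inequalities of Proposition~\ref{decay}, the terms with $m$ telescope, and we get
\begin{equation}\label{sum}
T_j\leq2E_j+C\bigl[m(x,r_j/2)-m(x)\bigr].
\end{equation}
Suppose that $m(x)>-\infty$, so that $T_0<\infty$. Let $q_k$ be a polynomial which realizes $E_k$. Then $|q_{k+1}-q_k|\leq2r_k^2E_k$ in $B_{r_{k+1}}(x)$. Hence $|q_{k+1}-q_k|\leq Cr_j^2E_k$ in $B_{r_j}(x)$ for $j\leq k$. So $q_k$ converges to a polynomial $q^x$ with
\begin{equation}\label{taylor}
\sup_{B_{r_j}(x)}|u-q^x|\leq Cr_j^2T_j,\qquad j\geq0.
\end{equation}
As $T_j\to0$, this is a Taylor expansion. Conversely, if there is an expansion at $x$, then symmetric triples centered at $x$ show that $m(x)\geq u_{ee}(x)$. This proves (b).

In case (c) we have $m(x)\geq-K$. For $x\in B_{1/2}$ and $r=\frac12$, the bounds \eqref{start} and \eqref{sum} give $T_0\leq C(\|u\|_*+K)$. Now \eqref{taylor}, valid at every such $x$, is the $C^{1,1}$ estimate.

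For (d) we use Savin's theorem \cite{S} in the form of \cite[Proposition 4.1]{ASS}. There is $\delta_0>0$, depending on $N,\lambda,\Lambda,\alpha$ and the modulus of $DF$, with the following property. If $F(0)=0$, then the solutions in $B_1$ which are bounded by $\delta_0$ are uniformly bounded in $C^{2,\alpha}(B_{1/2})$. We have $E_k\leq\delta_0$ for some $k\leq T_0/\delta_0$. It remains to apply this theorem to $r_k^{-2}(u-q_k)(x+r_k\,\cdot)$ and the operator $F(D^2q_k+\cdot)$.
\end{proof}

Our second set of conditions provides the lower bound for $u_{ee}$, and it does so at every scale.

\begin{as}\label{as2}
The operator $F$ satisfies A1 and at least one of the following conditions.
\begin{itemize}
\item[{\bf B1)}] There is a unit vector $e$ such that $\tau\mapsto F(M+\tau X)$ is monotone for all $M\in\Sy^N$ and $X\in\Sy_e$.
\item[{\bf B2)}] The function $\tau\mapsto F(M+\tau X)$ is quasiconcave for all $M,X\in\Sy^N$ with $\det X=0$.
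\item[{\bf B3)}] The operator $M\mapsto-F(-M)$ satisfies B2.
\end{itemize}
\end{as}

We call such operators \emph{admissible}. For fixed $\lambda,\Lambda$ this class is preserved by the limits and substitutions listed after Assumption~\ref{as1}. A function on the line is monotone exactly when it is both quasiconcave and quasiconvex. An elliptic operator of the form \eqref{row} satisfies B1, because on $M+\Sy_e$ it is an increasing function of $\Tr(a_0\,\cdot)$.

\begin{thm}\label{main}
There are universal $\alpha_0\in(0,1)$ and $C$ such that, under Assumption~\ref{as2}, every bounded solution of \eqref{ell} in $B_1$ belongs to $C^{2,\alpha_0}(B_{1/2})$ and
\[
\|u\|_{C^{2,\alpha_0}(B_{1/2})}\leq C\Bigl(\sup_{B_1}|u|+|F(0)|\Bigr).
\]
\end{thm}

\begin{proof}
Case B3 reduces to B2 by passing to $-u$. In the other two cases Assumption~\ref{as1} holds, with an arbitrary $e$ in case B2. Let $B_r(x)\subset B_1$ and let $q$ realize $E:=E(x,r)$. We claim that
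\begin{equation}\label{lower}
m(x)\geq q_{ee}-CE.
\end{equation}

Under B1 the operator $-F(-\,\cdot)$ also satisfies A2, with the same $e$. So \eqref{lower} follows from Proposition~\ref{three}(i) applied to $-u$.

Under B2 we apply Proposition~\ref{three}(i) in all directions. It shows that $v:=u-q$ is semiconcave in $B_{r/2}(x)$, with $D^2v\leq CE\,I$. By Alexandrov's theorem $v$ has a second order expansion on a dense set. At these points $\mathcal M^+(D^2v)\geq F(D^2u)-F(D^2q)=0$. Together with the upper bound this gives $D^2v\geq-CE\,I$. There are such points arbitrarily close to $x$, and \eqref{lower} follows.

By \eqref{lower} and Proposition~\ref{three}(i) we have $m(x,r/2)-m(x)\leq CE(x,r)$ for every ball $B_r(x)\subset B_1$. Take $x\in B_{1/2}$ and start from $r=\frac12$. Then \eqref{sum} becomes
\[
T_j\leq C_1E_j=C_1(T_j-T_{j+1}),\qquad j\geq0,
\]
with a universal $C_1\geq2$. Define $\alpha_0$ by $\rho^{\alpha_0}=1-1/C_1$. Using \eqref{start} we get $T_j\leq C\rho^{j\alpha_0}\|u\|_*$. By \eqref{taylor},
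\[
|u(\bar x)-q^x(\bar x)|\leq C\|u\|_*|\bar x-x|^{2+\alpha_0},\qquad x\in B_{1/2},\quad\bar x\in B_{1/2}(x).
\]
This is equivalent to the assertion.
\end{proof}

Condition B2 is weaker than quasiconcavity in higher dimensions too. Let $\mathcal E\neq\{0\}$ be a linear space of traceless matrices whose nonzero elements are invertible. Let $\Pi$ be the orthogonal projection onto $\mathcal E^\perp$, and let $\chi\in C_c^\infty(\Sy^N)$ be equal to $|M|^2$ near $0$. By compactness $|\Pi X|\geq c|X|$ for singular $X$, with some $c>0$. So for small $\eps>0$ the operator
\[
F(M)=\Tr M-\tfrac12\sqrt{1+|\Pi M|^2}+\eps\chi(M)
\]
satisfies A1 and B2. At the origin it has a strict local minimum along $\mathcal E$, and for $N\geq3$ a strict local maximum along any traceless singular direction. It is therefore neither quasiconcave nor quasiconvex.

We now turn to parabolic equations. From here on $z=(x,t)$, $|z|:=\max(|x|,|t|^{1/2})$ and $Q_r:=B_r\times[0,r^2)$. A polynomial is a function $q(x,t)=q^0(x)+\tau t$ with $\deg q^0\leq2$, and $\|q\|:=|q(0)|+|D_xq(0)|+|D_x^2q|+|q_t|$. The following step is standard \cite{A,C,W}. We include it in order to have the statement for our class of operators.

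\begin{prop}\label{pert}
There is a universal $\bar\alpha>0$ with the following property. Let $0<\alpha<\bar\alpha$. Let $G(M,z)$ be continuous and satisfy A1 for each $z\in Q_1$, let $G(\cdot,0)$ be admissible, and let
\[
|G(0,0)|\leq K,\qquad|G(M,z)-G(M,0)|\leq K(1+|M|)|z|^\alpha.
\]
If $u$ solves $u_t+G(D_x^2u,z)=0$ in $Q_1$ and $|u|\leq K$, then there is a polynomial $q$ with
\begin{equation}\label{exp}
q_t+G(D_x^2q,0)=0,\qquad\|q\|\leq C,\qquad|u-q|\leq C|z|^{2+\alpha}\quad\text{in }Q_1,
\end{equation}
where $C$ depends only on $N,\lambda,\Lambda,K,\alpha$.
\end{prop}

\begin{proof}
{\bf Step 1.} Consider the model case, in which $G=F(M)$ is admissible, $F(0)=0$ and $|u|\leq1$. Assume that in this case \eqref{exp} holds with an exponent $\bar\alpha$ and a constant $\bar C$. We deduce the general statement.

Fix $\theta\in(0,\frac12)$ with $\bar C\theta^{\bar\alpha}\leq\frac12\theta^\alpha$. There is $\eps>0$ with the following property. If $|u|\leq1$, $G(0,0)=0$ and $|G(M,z)-G(M,0)|\leq\eps(1+|M|)$, then some polynomial $q$ satisfies
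\begin{equation}\label{one}
q_t+G(D_x^2q,0)=0,\qquad\|q\|\leq\bar C+1,\qquad|u-q|\leq\theta^{2+\alpha}\quad\text{in }Q_\theta.
\end{equation}
Indeed, take counterexamples $u_n,G_n$ with $\eps\to0$. By the Krylov--Safonov estimate and stability, a subsequence converges locally uniformly to an instance of the model case. We add to its polynomial a term $\eps_n|x|^2$, $\eps_n\to0$, which restores the first equality in \eqref{one}. This gives a contradiction.

In the general case we subtract a multiple of $|x|^2$ to get $G(0,0)=0$. Then we replace $u$ by $u(rx,r^2t)/\max(1,\sup|u|)$ with a small $r$. So we may assume that $|u|\leq1$ and $|G(M,z)-G(M,0)|\leq\eps'(1+|M|)|z|^\alpha$, with $\eps'$ as small as we wish.

Starting from $q_0=0$ we construct polynomials with $(q_k)_t+G(D_x^2q_k,0)=0$ and $|u-q_k|\leq\theta^{k(2+\alpha)}$ in $Q_{\theta^k}$. Given $q_k$, put $r=\theta^k$. The function $r^{-2-\alpha}(u-q_k)(rx,r^2t)$ solves the equation with the operator
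\[
G_k(M,z):=r^{-\alpha}\bigl[G(D_x^2q_k+r^\alpha M,rx,r^2t)-G(D_x^2q_k,0)\bigr],
\]
and $|G_k(M,z)-G_k(M,0)|\leq\eps'(1+|D_x^2q_k|+|M|)$. We take $q$ from \eqref{one} and put $q_{k+1}:=q_k+r^{2+\alpha}q(x/r,t/r^2)$. By induction $|D_x^2q_k|\leq(\bar C+1)/(1-\theta^\alpha)$, so one choice of $\eps'$ makes \eqref{one} applicable for all $k$. The limit of the $q_k$ satisfies \eqref{exp}.

The same argument works if all functions, operators and polynomials are independent of $t$. The model case is then Theorem~\ref{main}. Thus the time independent version of the proposition holds for $\alpha<\alpha_0$.

{\bf Step 2.} It remains to treat the parabolic model case. Here $u_t$ exists and satisfies a universal H\"older bound in $Q_{3/4}$. This needs only A1, since it follows from the Krylov--Safonov estimate for difference quotients \cite[Section 4]{W}.

Let $0<t_0<\frac12$ and let $u(\cdot,t_0)-\varphi$ have a strict local maximum at $x_0\in B_{3/4}$. The function $u-\varphi(x)-n(t-t_0)^2$ has local maxima $z_n=(x_n,t_n)\to(x_0,t_0)$. At these points $u_t(z_n)=2n(t_n-t_0)$, so $u_t(z_n)+F(D^2\varphi(x_n))\geq0$. Minima are treated in the same way. Hence $w=u(\cdot,t_0)$ solves the elliptic equation $F(D^2w)+u_t(x,t_0)=0$. By stability this is also true for $t_0=0$.

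The time independent version of the proposition gives a quadratic polynomial $q^0$ with $F(D^2q^0)+u_t(0)=0$ and $|u(x,0)-q^0(x)|\leq C|x|^{2+\bar\alpha}$. Here $\bar\alpha$ is any fixed positive number below $\alpha_0$ and below the H\"older exponent of $u_t$. Then $q=q^0+u_t(0)\,t$ satisfies \eqref{exp} with the exponent $\bar\alpha$.
\end{proof}

We can now solve \eqref{cauchy}. As in \cite{Z}, all constants are allowed to deteriorate at infinity.

\begin{as}\label{as3}
The functions $F$ and $\beta$ are continuous. For every $n\in\mathbb N$ there are positive constants $\lambda_n,\Lambda_n,K_n,\gamma_n$ such that C1 and C2 hold whenever $|x|,|\bar x|,|u|,|\bar u|\leq n$.
\begin{itemize}
\item[{\bf C1)}] For all $p$ and $t$ the operator $F(\cdot,p,u,x,t)$ is admissible with the constants $\lambda_n,\Lambda_n$.
\item[{\bf C2)}] For all $M,p,\bar p,t$ we have
\[
|F(M,p,u,x,t)-F(M,\bar p,\bar u,x,t)|\leq K_n\bigl(|p-\bar p|+|u-\bar u|\bigr).
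\]
If moreover $|p|\leq n$, then for $z=(x,t)$ and $\bar z=(\bar x,\bar t)$
\[
|F(M,p,u,z)-F(M,p,u,\bar z)|\leq K_n(1+|M|)|z-\bar z|^{\gamma_n}.
\]
\item[{\bf C3)}] There are functions $\underline u\leq\overline u$ in $C^{2,1}(\R^N\times[0,T])$ with $\underline u(\cdot,T)\leq\beta\leq\overline u(\cdot,T)$ and
\[
\overline u_t+F(D_x^2\overline u,D_x\overline u,\overline u,x,t)\leq0\leq\underline u_t+F(D_x^2\underline u,D_x\underline u,\underline u,x,t).
\]
\end{itemize}
\end{as}

The choice among B1--B3 and the vector $e$ may depend on $(p,u,x,t)$ in an arbitrary way.

\begin{thm}\label{exist}
Under C1 and C2, every viscosity solution $u\in C(\R^N\times[0,T])$ of \eqref{cauchy} is classical, and $u_t$ and $D_x^2u$ are locally H\"older continuous in $\R^N\times[0,T)$. Under Assumption~\ref{as3} there exists such a solution with $\underline u\leq u\leq\overline u$.
\end{thm}

\begin{proof}
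Let $u$ be a viscosity solution. On a bounded set of points $z$ the operator $\tilde F(M,p,z):=F(M,p,u(z),z)$ is continuous, uniformly elliptic and Lipschitz in $p$. Its oscillation in $z$ at $p=0$, divided by $1+|M|$, is uniformly small on small cylinders. Under these conditions $D_xu$ exists and is locally H\"older continuous in $\R^N\times[0,T)$, see Crandall et al.\ \cite[Section 7]{CKS}.

Consequently $u$ solves $u_t+G(D_x^2u,z)=0$ with $G(M,z):=F(M,D_xu(z),u(z),z)$. After a translation and a dilation, Proposition~\ref{pert} applies at every point of $\R^N\times[0,T)$. The constants and the exponent are uniform on compact sets. Such uniform expansions are equivalent to the asserted regularity.

To prove existence, let $\pi(v,z):=\max(\underline u(z),\min(v,\overline u(z)))$. In $B_n\times(0,T)$ consider the equation
\[
u_t+F\bigl(D_x^2u,D_xu,\pi(u,z),z\bigr)=0,
\]
with the values $\pi(\beta(x),z)$ prescribed for $t=T$ and for $x\in\partial B_n$. The operator is continuous, uniformly elliptic and Lipschitz in $(p,u)$. It becomes monotone in $u$ after the unknown is multiplied by an exponential function of $t$. Such a problem has a viscosity solution $u_n\in C(\bar B_n\times[0,T])$, see Crandall et al.\ \cite{CKLS}.

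Suppose that $u_n-\overline u-\eps/t$ has a positive maximum for some $\eps>0$. It is attained at an interior point, where $\pi(u_n,z)=\overline u$ and
\[
\overline u_t-\eps t^{-2}+F(D_x^2\overline u,D_x\overline u,\overline u,z)\geq0.
\]
This contradicts C3. So $u_n\leq\overline u$, and in the same way $u_n\geq\underline u$. Hence the functions $u_n$ solve the original equation and are locally uniformly bounded. By the Krylov--Safonov estimate a subsequence converges, locally uniformly in $\R^N\times[0,T)$, to a viscosity solution $u$.

It remains to check the terminal condition. Fix $x_0$ and $\eps>0$, and put
\[
\varphi:=\beta(x_0)+\eps+L_1|x-x_0|^2+L_2(T-t).
\]
Choose $L_1$ so that $\varphi\geq u_n$ on the parabolic boundary of $B_1(x_0)\times(0,T)$ for all large $n$ and all $L_2\geq0$. Then choose $L_2$ larger than all the values of $F(2L_1I,2L_1(x-x_0),u_n(z),z)$ in this cylinder. The argument above gives $u_n\leq\varphi$ there. There is a similar lower bound. So $u(x,t)\to\beta(x_0)$ as $(x,t)\to(x_0,T)$.
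\end{proof}

For $F=\frac12\Tr(a(x,t)M)+H(p,u,x,t)$ and barriers depending only on $t$, we recover \cite[Theorem 2.3]{Z}.

\section{Isaacs equation}

We return to equation \eqref{isaacs} with the terminal condition $u(x,T)=\beta(x)$. The sets $D$ and $\Gamma$ are compact subsets of Euclidean spaces.

\begin{as}\label{as4}\text{ }
\begin{itemize}
\item[{\bf D1)}] The functions $a,b,h,f,\beta$ are continuous, and $a$ is symmetric and positive definite. On compact subsets of $\R^N\times[0,T]$ the functions $a,b,h,f$ are H\"older continuous in $(x,t)$, uniformly in $(\delta,\eta)$.
\item[{\bf D2)}] For every $(x,t)$ there is a hyperplane $e^\perp\subset\R^N$ on which the quadratic forms $a(x,t,\delta,\eta)$, $(\delta,\eta)\in D\times\Gamma$, are proportional to each other.
\item[{\bf D3)}] There is $B>0$ such that either
\begin{equation}\label{g1}
|f|+|\beta|\leq B,\qquad h\leq B,
\end{equation}
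or
\begin{equation}\label{g2}
|f|+|\beta|\leq Be^{B|x|},\qquad|a|\leq B,\qquad\max(|b|,h)\leq B(1+|x|).
\end{equation}
\end{itemize}
\end{as}

Condition D2 is void for $N\leq2$. It holds if the controls enter only the first row and the first column of $a$. More generally, it holds for $a=\sigma\sigma^T$ with
\[
\sigma=\theta(x,t,\delta,\eta)\,\sigma_0(x,t)+\xi(x,t)\otimes\zeta(x,t,\delta,\eta),
\]
where $\theta$ is a scalar and $\xi,\zeta$ are vectors. Note that \eqref{g1} puts no restriction on the growth of $a$ and $b$.

\begin{thm}\label{game}
Under Assumption~\ref{as4}, equation \eqref{isaacs} has a solution $u\in C^{2,1}(\R^N\times[0,T))\cap C(\R^N\times[0,T])$ with $u(\cdot,T)=\beta$. It is bounded in the case \eqref{g1} and grows at most exponentially in the case \eqref{g2}. Under D1 and D2 alone, every viscosity solution which is continuous in $\R^N\times[0,T]$ is classical.
\end{thm}

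\begin{proof}
Let $F$ be the max--min expression in \eqref{isaacs}. Local uniform ellipticity and C2 follow from D1 and the compactness of $D\times\Gamma$.

Fix $(x,t)$, take $e$ from D2 and let $X\in\Sy_e$. The number $\Tr(aX)$ depends only on the restriction of the form $a$ to $e^\perp$. By D2 it has the same sign for all controls. So the expressions under the max--min, evaluated at $M+\tau X$, are either all nondecreasing or all nonincreasing in $\tau$. This gives B1, and hence C1.

For C3 it is enough to find a smooth $V\geq|f|+|\beta|$ such that for all controls
\[
V_t+\tfrac12\Tr(aD_x^2V)+b\cdot D_xV+hV\leq-V,
\]
because then we can take $\overline u=V$ and $\underline u=-V$. In the case \eqref{g1} we use $V=Be^{(B+1)(T-t)}$. In the case \eqref{g2} we put $\langle x\rangle:=\sqrt{1+|x|^2}$ and
\[
V:=B\exp\bigl(c(t)\langle x\rangle+k(T-t)\bigr),\qquad c(t):=(B+1)e^{2B(T-t)}-1\geq B.
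\]
The left hand side divided by $V$ is at most
\[
\bigl(c'+2B(c+1)\bigr)\langle x\rangle-k+NB(c^2+c).
\]
The first term vanishes, so it suffices to take $k$ large. Now Theorem~\ref{exist} applies.
\end{proof}

The proof does not depend on the order of $\max$ and $\min$. For $a$ independent of the controls we recover Corollary 3.1 and Theorem 3.3 of \cite{Z}.

We next draw the usual consequence for the game. A \emph{controlled system} starting at $(x,t)$ consists of a filtered probability space with a Brownian motion $W$, progressively measurable controls $\delta_s\in D$ and $\eta_s\in\Gamma$, and a continuous adapted process $X$ with
\[
dX_s=b(X_s,s,\delta_s,\eta_s)\,ds+a^{1/2}(X_s,s,\delta_s,\eta_s)\,dW_s,\qquad X_t=x.
\]
Writing $h_s$ and $f_s$ for the values of $h$ and $f$ along the system, we define its payoff by
\[
J:=\mathbb E\Bigl[\int_t^Te^{\int_t^sh_k\,dk}f_s\,ds+e^{\int_t^Th_k\,dk}\beta(X_T)\Bigr].
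\]

\begin{cor}
Let Assumption~\ref{as4} hold with \eqref{g1}. Suppose also that $a$, $a^{-1}$ and $b$ are bounded, and that $\max$ and $\min$ in \eqref{isaacs} can be interchanged for all values of the arguments. Let $u$ be a bounded classical solution with $u(\cdot,T)=\beta$. Then there are Borel maps $\delta^*$ and $\eta^*$ such that for every starting point $(x,t)$:
\begin{itemize}
\item[(a)] $J\geq u(x,t)$ for every system with $\delta_s=\delta^*(X_s,s)$;
\item[(b)] $J\leq u(x,t)$ for every system with $\eta_s=\eta^*(X_s,s)$;
\item[(c)] there is a system in which both feedbacks are used.
\end{itemize}
Thus $(\delta^*,\eta^*)$ is a Markov saddle point in the weak formulation, and $u$ is the value of the game.
\end{cor}

\begin{proof}
Let $\mathcal H(x,t,\delta,\eta)$ be the expression in brackets in \eqref{isaacs}. It is continuous for $t<T$. By measurable selection there are a Borel maximizer $\delta^*$ of $\min_\eta\mathcal H$ and a Borel minimizer $\eta^*$ of $\max_\delta\mathcal H$. For all $\delta$ and $\eta$,
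\[
u_t+\mathcal H(x,t,\delta,\eta^*(x,t))\leq0\leq u_t+\mathcal H(x,t,\delta^*(x,t),\eta).
\]
The process
\[
e^{\int_t^sh_k\,dk}u(X_s,s)+\int_t^se^{\int_t^rh_k\,dk}f_r\,dr
\]
is bounded and continuous on $[t,T]$. By It\^o's formula it is a local submartingale on $[t,T)$ in case (a), and a local supermartingale in case (b). This gives both inequalities. Part (c) is Krylov's theorem on weak solutions of equations with bounded Borel coefficients and uniformly nondegenerate diffusion \cite[Section 2.6]{Kb}.
\end{proof}

As an example, consider an insurer with surplus $R$ who invests in assets driven by factors $Y\in\R^{N-1}$:
\begin{align*}
dR_s&=\mu(R_s,Y_s,\delta_s,\eta_s)\,ds+\delta_s^T\Sigma(Y_s,\eta_s)\,dW_s+\sigma_0\,dW_s^0,\\
dY_s&=g(Y_s,\eta_s)\,ds+\Theta(Y_s)\,dW_s.
\end{align*}
The Brownian motion $W^0$ is independent of $W$ and represents the claims. The insurer chooses the portfolio $\delta$. Through $\eta$ the opponent chooses the drifts, the volatilities of the assets and their correlations with the factors. If $\sigma_0\neq0$ and $\Theta\Theta^T>0$, then $a$ is positive definite, and D2 holds with $e=e_1$. So for coefficients satisfying D1 and D3, Theorem~\ref{game} gives a classical solution for any number of assets and factors. The payoff need not have any homogeneity or concavity.

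If the opponent may also change $\Theta$ freely, then D2 can fail. The upper operator $\min_\eta\max_\delta$ is still a minimum of affine functions along $\Sy_{e_1}$, so it satisfies A2. For the corresponding equation \eqref{ell} with constant coefficients, Theorem~\ref{block} shows that the only possible singularity is one at which the second derivative in the wealth variable tends to $-\infty$.

\end{document}
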